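# Solution Selection by Simulation in Singular Projected Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the simulation-based regularized least squares iteration for a linear, unconstrained projected equation with more than one solution, and we ask which solution it chooses. With exact data it goes to the solution nearest its starting point. We show that with independent or ergodic finite-state Markov samples it is drawn instead toward the solutions that minimize a certain simulation variance. Let the regularization parameters $\beta_k$ be nondecreasing and of subpolynomial growth, and exclude an explicitly described degenerate case. Then the iterates converge with probability 1 if $\beta_k/\ln\ln k\to\infty$, and with probability 0 otherwise. When they converge and $\sum_k 1/(k\beta_k)=\infty$, their limit has minimum variance. With a constant parameter they follow a stationary process in logarithmic time, whose law depends on the feature scaling, and for a one-dimensional nullspace we obtain an exact law of the iterated logarithm. An $\epsilon$-perturbation of such an equation inherits this behavior for almost $\epsilon^{-2}$ samples.**

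***Index Terms*—Dynamic programming, projected equations, proximal algorithms, simulation, singular systems, temporal difference methods.**

## I. Introduction

We consider the projected equation $\Phi r=\Pi(A\Phi r+b)$. Here $A$ is an $n\times n$ matrix with entries $a_{ij}$, $\Phi$ is an $n\times s$ matrix with rows $\phi(i)'$, and $\Pi$ is projection on the range of $\Phi$. The projection norm is weighted by $\Xi=\mathrm{diag}(\xi)$, where $\xi$ is a positive probability vector. The equation is equivalent to

$$Cr=d,\qquad C=\Phi'\Xi(I-A)\Phi,\qquad d=\Phi'\Xi b. \tag{1}$$

Temporal difference (TD) methods sample index pairs $(i_t,j_t)$ with frequencies $\xi_ip_{ij}$, where $P=[p_{ij}]$ is a stochastic matrix with $p_{ij}>0$ whenever $a_{ij}\neq0$. They replace $C$ and $d$ by the estimates [1], [2]

$$C_k=\frac1k\sum_{t=1}^k\phi(i_t)\Big(\phi(i_t)-\frac{a_{i_tj_t}}{p_{i_tj_t}}\phi(j_t)\Big)',\qquad d_k=\frac1k\sum_{t=1}^k\phi(i_t)b_{i_t}. \tag{2}$$

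For problems where $C$ is hard to invert, Bertsekas [1, Section IV-C] proposed the iteration

$$r_{k+1}=\arg\min_{r\in\Re^s}\Big\{(C_kr-d_k)'\Sigma_k^{-1}(C_kr-d_k)+\beta_k\|r-r_k\|^2\Big\}, \tag{3}$$

with positive definite matrices $\Sigma_k$ and a constant parameter $\beta_k\equiv\beta>0$.

Suppose that $C$ is singular and that the solution set $R^*$ of (1) is nonempty. With exact data and constant $\Sigma_k$, iteration (3) is a proximal point algorithm [3], and it converges to the point of $R^*$ nearest to $r_1$. The equation itself gives no reason to prefer one solution to another. Our question is whether the simulation does, and if so, *which solution it prefers*.

### A. Earlier Work on the Singular Case

It was conjectured in [1] that (3) may retain the convergence properties of its deterministic counterpart. Wang and Bertsekas [4] showed that in iterations of this kind the residuals can converge while the iterates diverge. They also gave sufficient conditions for convergence of the iterates, and ways to extract a convergent sequence from a divergent one. In [5] they restored convergence by adding stabilizing terms to the iteration. To our knowledge, there has been no necessary and sufficient condition for convergence of (3), no limit law for its divergent iterates, and no description of a preferred solution.

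### B. Related Selection Phenomena

Three effects known from other fields are related to our answer.

1. An unidentified instrumental variable estimator has a nondegenerate limit law, whose location is set by the noise covariance (Phillips [6]; see Staiger and Stock [7] for weak identification). This is the analog of the unregularized estimate $C_k^{-1}d_k$.
2. A proximal algorithm with a vanishing but nonsummable penalty selects a minimizer of that penalty (Cabot [8]).
3. Noise can cause a slow drift along a manifold of equilibria (Katzenberger [9]; Li, Wang, and Arora [10]).

Iteration (3) differs in that its noise is a running average, which is renewed only when $k$ grows by a constant factor. The noise enters quadratically and exerts a force of order $1/k$ along $R^*$. Thus the noise and the iterate both evolve in the time $\ln k$, and with constant $\beta$ neither averages out relative to the other.

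### C. New Results

Let $\Sigma_k\to\Sigma$, and let the columns of $U$ be a basis of the nullspace of $C'$ with $U'\Sigma U=I$. For independent samples, define the *variance of a solution* $r\in R^*$ by

$$V(r)=E\,\|U'(d_1-C_1r)\|^2.$$

It measures the part of the sampling error that lies outside the range of $C$. For Markov samples the long-run variance is used instead.

We allow any nondecreasing $\beta_k$ of subpolynomial growth. We also single out a degenerate class of simulations, called *neutral*, for which the iterates always converge. For all other simulations we prove the following.

1. The iterates converge with probability 1 if $\beta_k/\ln\ln k\to\infty$, and with probability 0 otherwise. In particular, the conjecture of [1] holds exactly in the neutral case.
2. If they converge and $\sum_k1/(k\beta_k)=\infty$, then their limit minimizes $V$, regardless of the starting point.
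3. For constant $\beta$, they follow a stationary process in the time $\ln k$. Its law is nondegenerate and concentrates at the minimizers of $V$ as $\beta\to\infty$.
4. For constant $\beta$ and a one-dimensional nullspace, the limit law is symmetric about the minimizer $r^\circ$ of $V$. Every solution is a limit point of the iterates, and with probability 1

$$\limsup_{k\to\infty}\frac{\|r_k-r^\circ\|}{\sqrt{\ln\ln k}}=2\sqrt{\frac{V(r^\circ)}{\beta}}.$$

A central conclusion of [1] is that, in the nonsingular case, scaling has no asymptotic effect on simulation-based methods. Our results show which part of this conclusion survives at a singularity. They also describe a long initial phase of the iteration for nearly singular problems.

### D. Summary of the Paper

In Section II we reduce (3) to a random differential equation and establish three properties of that equation. In Section III we prove the convergence criterion and the selection of minimum variance solutions. In Section IV we treat constant $\beta$, feature scaling, and near singularity, and we give an example from dynamic programming (DP).

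## II. Reduction to a Random Differential Equation

### A. The Variance of a Solution

We write $\mathrm N(\cdot)$ and $\mathrm{Ra}(\cdot)$ for nullspace and range. The following assumption is in force throughout.

*Assumption 1:*

(a) The set $R^*$ is nonempty, and $q=\dim\mathrm N(C)\ge1$.

(b) There are $\nu\in(0,1/2]$, a positive definite matrix $\Sigma$, and a zero mean Brownian motion $(W^C,W^d)$, with possibly singular covariance, such that with probability 1

$$C_k=C+\frac{W^C(k)}k+O(k^{-1/2-\nu}),\qquad d_k=d+\frac{W^d(k)}k+O(k^{-1/2-\nu}),$$

and $\Sigma_k=\Sigma+O(k^{-\nu})$.

(c) The sequence $\beta_k$ is deterministic, positive, and nondecreasing, and $\ln\beta_k/\ln k\to0$.

The requirement on $C_k$ and $d_k$ holds, on an enlarged probability space, when the pairs $(i_t,j_t)$ are independent and identically distributed or form an irreducible aperiodic Markov chain. Indeed, the partial sums of a bounded, zero mean, stationary, geometrically mixing vector sequence can be coupled with a Brownian motion with error $O(k^{1/2-\nu})$ for some $\nu>0$ [11, Theorem 4]. A nonstationary start changes the sums by a bounded amount, by coupling with the stationary chain.

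With $U$ as in Section I-C, we define

$$V(r)=E\,\big\|U'\big(W^d(1)-W^C(1)r\big)\big\|^2,\qquad r\in R^*.$$

For independent samples this agrees with the earlier formula. Since $V$ is a nonnegative quadratic function, its minimizers form a nonempty affine set $R^\circ$. Fix $r^\circ\in R^\circ$, let the columns of $N$ be an orthonormal basis of $\mathrm N(C)$, and set

$$Z(t)=e^{-t/2}U'W^C(e^t)N,\qquad w(t)=e^{-t/2}U'\big(W^d(e^t)-W^C(e^t)r^\circ\big).$$

The pair $Y(t)=(Z(t),w(t))$, $t\in\Re$, is a stationary Ornstein–Uhlenbeck process with correlation function $e^{-|t|/2}$. It is ergodic under every nonzero time shift, and $Y(t)=O(\sqrt{\ln|t|})$ as $|t|\to\infty$.

Let $\mathcal L$ be the subspace that supports $Y(0)$. In a suitable basis of $\mathcal L$, the coordinates $\omega_l(t)$ of $Y(t)$ are independent scalar processes with covariance $e^{-|t-u|/2}$. The integral operator with this kernel has norm at most $\int e^{-|t|/2}dt=4$ on $L^2(\Re)$.

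We have $V(r^\circ+Nx)=E\|w(0)-Z(0)x\|^2$. Hence, with $H=E[Z(0)'Z(0)]$,

$$E[Z(0)'w(0)]=0,\qquad R^\circ=r^\circ+N\,\mathrm N(H). \tag{4}$$

Also $Z(t)$ vanishes on $\mathrm N(H)$, so $w$ does not depend on the choice of $r^\circ$.

We call the simulation *neutral* if $Z(0)'w(0)=0$ with probability 1. One example is a simulation for which some solution has zero variance. Another is a simulation with $C_kN=0$ for all $k$, as happens when the singularity comes only from dependent columns of $\Phi$.

### B. Elimination of the Fast Variables

We write $\tilde O(k^{-a})$ for a quantity that, with probability 1, is $O(k^{-a+\epsilon})$ for every $\epsilon>0$. Complete $N$ to an orthogonal matrix $[N\ M]$, and write

$$r_k=r^\circ+Nx_k+My_k.$$

Let $x(t)$, $t\ge0$, be the piecewise linear function with $x(\ln k)=x_k$. Let $\gamma(t)=1/\beta_k$ for $\ln k\le t<\ln(k+1)$.

*Proposition 1:* We have $x_k=\tilde O(1)$, $y_k=\tilde O(k^{-1/2})$, and $x_{k+1}-x_k=\tilde O(k^{-1})$. Moreover,

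$$\dot x(t)=\gamma(t)Z(t)'\big(w(t)-Z(t)x(t)\big)+\delta(t), \tag{5}$$

where $\delta(t)=O(e^{-\nu t/2})$ with probability 1.

*Proof:* Put $\Omega_k=\Sigma_k^{-1}$, $\Omega=\Sigma^{-1}$, and

$$e_k=r_k-r^\circ,\qquad E_k=C_k-C,\qquad \zeta_k=d_k-C_kr^\circ.$$

By Assumption 1(b), $E_k$ and $\zeta_k$ are $\tilde O(k^{-1/2})$, and their one-step increments are $\tilde O(k^{-1/2-\nu})$. The optimality condition for (3) is

$$\beta_k(e_{k+1}-e_k)=-C_k'\Omega_kg_k,\qquad g_k=C_ke_{k+1}-\zeta_k. \tag{6}$$

Taking the inner product with $e_{k+1}$, we obtain

$$\frac{\beta_k}2\big(\|e_{k+1}\|^2-\|e_k\|^2\big)\le-(g_k+\zeta_k)'\Omega_kg_k\le\frac14\zeta_k'\Omega_k\zeta_k.$$

Summation gives $e_k=\tilde O(1)$.

We will twice use the following fact. If $u_k\ge0$, $u_k=\tilde O(1)$, and $\mu>0$, then

$$u_{k+1}\le\frac{u_k}{1+\mu/\beta_k}+\tilde O(k^{-a})\quad\Longrightarrow\quad u_k=\tilde O(k^{-a}). \tag{7}$$

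To see this, unroll the recursion from $\lfloor k/2\rfloor$ to $k$. By Assumption 1(c), the initial term is smaller than any power of $k$. The remaining geometric sum costs a factor of at most $1+\beta_k/\mu=\tilde O(1)$.

Multiplying (6) by $M'$ gives

$$\beta_k(y_{k+1}-y_k)=-M'C'\Omega_kCM\,y_{k+1}+\tilde O(k^{-1/2}).$$

The matrices $M'C'\Omega_kCM$ are uniformly positive definite, so (7) yields $y_k=\tilde O(k^{-1/2})$. Consequently $g_k=\tilde O(k^{-1/2})$. Multiplying (6) by $N'$ and using $CN=0$ gives

$$\beta_k(x_{k+1}-x_k)=-N'E_k'\Omega_kg_k=\tilde O(k^{-1}). \tag{8}$$

We now refine the estimate of $g_k$. Let

$$n_k=\zeta_k-E_kNx_k,\qquad\Lambda=M'C'\Omega CM,\qquad y_k^*=\Lambda^{-1}M'C'\Omega n_k.$$

Then $g_k=CMy_{k+1}-n_k+\tilde O(k^{-1})$ and $y_k^*-y_{k-1}^*=\tilde O(k^{-1/2-\nu})$. Multiplying (6) by $M'$ again, we find

$$(I+\Lambda/\beta_k)(y_{k+1}-y_k^*)=y_k-y_{k-1}^*+\tilde O(k^{-1/2-\nu}).$$

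By (7), $y_{k+1}-y_k^*=\tilde O(k^{-1/2-\nu})$.

The ranges of $\Omega^{1/2}CM$ and $\Sigma^{1/2}U$ are orthogonal complements, so

$$\Omega-\Omega CM\Lambda^{-1}M'C'\Omega=UU'.$$

It follows that $\Omega_kg_k=-UU'n_k+\tilde O(k^{-1/2-\nu})$. Substituting in (8) and using Assumption 1(b), we obtain

$$\beta_k(x_{k+1}-x_k)=\frac1kZ(\ln k)'\big(w(\ln k)-Z(\ln k)x_k\big)+\tilde O(k^{-1-\nu}).$$

The interval $[\ln k,\ln(k+1)]$ has length $k^{-1}+O(k^{-2})$, and $Y$ varies on it by $\tilde O(k^{-1/2})$. This proves (5). ■

In particular, $Cr_k-d=\tilde O(k^{-1/2})$, in agreement with the residual convergence found in [4]. Our concern is with $x(t)$.

The component of $x(t)$ in $\mathrm N(H)$ is moved only by the integrable term $\delta$, so it converges. Let $v(t)$ be the component in $\mathrm{Ra}(H)$. By (4), there is a random point $\bar r\in R^\circ$ such that with probability 1

$$r_k=\bar r+Nv(\ln k)+o(1). \tag{9}$$

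If $H=0$, the simulation is neutral and $r_k\to\bar r$. In the proofs below we therefore assume that $H\ne0$, and we denote its least positive eigenvalue by $\lambda$.

Let $\Gamma(t,u)$ be the transition matrix of the equation $\dot z=-\gamma Z'Zz$ on $\mathrm{Ra}(H)$. Along this equation the derivative of $\|z\|^2$ is $-2\gamma\|Zz\|^2$, so $\|\Gamma(t,u)\|\le1$ for $u\le t$. Writing $\delta$ also for its component in $\mathrm{Ra}(H)$, we have

$$v(t)=\Gamma(t,0)v(0)+\int_0^t\Gamma(t,u)\big(\gamma Z'w+\delta\big)(u)\,du. \tag{10}$$

### C. Averaging, Forgetting, and Excursions

The first lemma follows the averaging pattern of stochastic approximation theory [12].

*Lemma 1:* There are constants $K$ and $\eta_0\in(0,1]$, depending only on the law of $Y$, with the following property. Let $J=[t_0,t_1]$ satisfy $\int_J\gamma=\eta\le\eta_0$, and suppose that $\gamma\le1/\underline\beta$ on $J$. Then, outside an event of probability at most $K\exp(-\eta^3\underline\beta/64)$,

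$$\|\Gamma(t_1,t_0)\|\le1-\frac{\lambda\eta}2,\qquad \Big\|\int_J\Gamma(t_1,u)\gamma Z'w\,du\Big\|\le K\eta^2,\qquad \int_J\gamma\|Y\|^2\le K\eta. \tag{11}$$

*Proof:* Let $\omega$ be a scalar Gaussian process with zero mean and covariance $e^{-|t-u|/2}$. The Karhunen–Loève expansion gives $\int_J\gamma\omega^2=\sum_j\mu_j\chi_j^2$, where the $\chi_j$ are independent standard normal variables, $\sum_j\mu_j=\eta$, and $0\le\mu_j\le4/\underline\beta$. By [13, Lemma 1], for $\theta>0$,

$$\Pr\Big(\Big|\sum_j\mu_j(\chi_j^2-1)\Big|>2\sqrt{\theta\textstyle\sum_j\mu_j^2}+2\theta\max_j\mu_j\Big)\le2e^{-\theta}.$$

For $\theta=\eta^3\underline\beta/64$, the deviation level is at most $\eta^2$.

Apply this bound to each $\omega_l$ and to each $(\omega_l+\omega_m)/\sqrt2$, $l\ne m$. Outside an event of the stated probability, we obtain from (4) that

$$\int_J\gamma Z'Z=\eta H+O(\eta^2),\qquad\int_J\gamma Z'w=O(\eta^2),\qquad\int_J\gamma\|Y\|^2=O(\eta).$$

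The last estimate gives $\Gamma(t,u)=I+O(\eta)$ for $u\le t$ in $J$. Hence

$$\Gamma(t_1,t_0)=I-\int_J\gamma Z'Z\,\Gamma(u,t_0)\,du=I-\eta H+O(\eta^2),$$

and the second integral in (11) is $O(\eta^2)$. The result follows for small $\eta_0$. ■

*Lemma 2:* If $\gamma$ is constant, then $\|\Gamma(1,0)\|<1$ with probability 1. In general, if $\int_0^\infty\gamma=\infty$, then with probability 1 we have $\Gamma(t,u)\to0$ as $t\to\infty$, for every $u$.

*Proof:* If $\|\Gamma(1,0)z\|=\|z\|$, then $Z(t)\Gamma(t,0)z=0$ on $[0,1]$. Thus $\Gamma(t,0)z=z$, and $Z(t)z=0$ on $[0,1]$. With probability 1 the values of $Y$ on this interval span $\mathcal L$. Hence $Hz=0$, and $z=0$ because $z\in\mathrm{Ra}(H)$.

For the second assertion, it suffices to find infinitely many nonoverlapping intervals whose transition matrices have norms bounded away from 1.

If $\beta_k\to\infty$, use consecutive intervals with $\int\gamma=\eta_0$. The probability of (11) tends to 1, so (11) holds infinitely often with probability 1.

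If $\beta_k\to\beta<\infty$, then $\Gamma(j+1,j)$ converges in distribution to the matrix $\Gamma(1,0)$ corresponding to $\gamma\equiv1/\beta$. Given $\epsilon>0$, there is therefore $c>0$ with

$$\liminf_{j\to\infty}\Pr\big(\|\Gamma(j+1,j)\|<1-c\big)\ge1-\epsilon.$$

These events occur infinitely often with probability at least $1-\epsilon$, and $\epsilon$ is arbitrary. ■

*Lemma 3:* Let $Y_0\in\mathcal L$ have coordinate vector $z$ with $\|z\|\le1$, and let $\epsilon>0$. There is $h>0$ such that, with probability tending to 1 as $T\to\infty$, the interval $[T/2,T]$ contains a subinterval of length $h$ on which

$$\big\|Y(t)/\sqrt{\ln T}-Y_0\big\|\le\epsilon.$$

*Proof:* Let $\omega(t)$ be the coordinate vector of $Y(t)$, and fix $L\ge1$ and $h\le1$. The innovations

$$\omega(jL)-e^{-L/2}\omega((j-1)L)$$

are independent and normal with covariance $(1-e^{-L})I$. For large $T$, each lies within distance 1 of $z\sqrt{\ln T}$ with probability at least $T^{-0.9}$. About $T/(2L)$ indexes $j$ satisfy $[jL,jL+h]\subset[T/2,T]$. With probability tending to 1, the innovation for one of them lies within that distance.

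The process satisfies $d\omega=-\frac12\omega\,dt+dB$ for a standard Brownian motion $B$. Gaussian tail bounds and a union bound give a constant $K'$, independent of $L$ and $h$, such that with probability tending to 1,

$$\sup_{0\le t\le T}\|\omega(t)\|\le K'\sqrt{\ln T},$$

$$\max_{0\le j\le T/L}\ \sup_{0\le u\le h}\|\omega(jL+u)-\omega(jL)\|\le K'\sqrt{h\ln T}.$$

On the successful interval, therefore,

$$\big\|\omega(t)/\sqrt{\ln T}-z\big\|\le K'\big(e^{-L/2}+\sqrt h\big)+o(1).$$

Choose $L$ large and $h$ small. ■

## III. Convergence and Selection

We can now determine exactly when the iteration converges.

*Proposition 2:* Let Assumption 1 hold.

(a) If the simulation is neutral, or if $\beta_k/\ln\ln k\to\infty$, then with probability 1 the sequence $r_k$ converges to a point of $R^*$. If in addition $\sum_k1/(k\beta_k)=\infty$, the limit belongs to $R^\circ$.

(b) In every other case, with probability 1 the sequence $r_k$ does not converge.

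*Proof:* By (9), it suffices to study $v(t)$. Note that $\int_0^\infty\gamma$ is finite if and only if $\sum_k1/(k\beta_k)$ is finite.

(a) Suppose first that $\int_0^\infty\gamma<\infty$. Then $\int_0^\infty\gamma\|Y\|^2$ has finite expectation and is finite with probability 1. By (10), $v$ is bounded. By (5), its derivative is integrable, so $v$ converges.

Suppose next that $\int_0^\infty\gamma=\infty$. We show that $v(t)\to0$. In the neutral case $Z'w\equiv0$, and the claim follows from (10), Lemma 2, and dominated convergence.

If $\beta_k/\ln\ln k\to\infty$, then $\gamma(t)\ln t\to0$. Fix $\eta\le\eta_0$, and partition $[0,\infty)$ into intervals $[t_j,t_{j+1}]$ with $\int\gamma=\eta$ on each. Since $t_j\ge j\eta\beta_1$, the failure probabilities $K\exp(-\eta^3/(64\gamma(t_j)))$ in Lemma 1 are summable. Thus, with probability 1, for all large $j$,

$$\|v(t_{j+1})\|\le(1-\lambda\eta/2)\|v(t_j)\|+K\eta^2+o(1),$$

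and $\|v(t)\|\le\|v(t_j)\|+K\eta+o(1)$ on $[t_j,t_{j+1}]$. It follows that

$$\limsup_{t\to\infty}\|v(t)\|\le K(1+2/\lambda)\eta.$$

Let $\eta\to0$ along a sequence.

(b) There are now a constant $K_0$ and times $T_j\to\infty$ with $1/\gamma(T_j)\le K_0\ln T_j$. Take a countable dense set of the vectors $Y_0$ allowed in Lemma 3, together with all rational $\epsilon>0$. With probability 1, for each such pair, the event of Lemma 3 occurs for infinitely many $T_j$.

Consider such a sample path, and suppose that $v(t)\to v_\infty$. Define

$$G(Y,z)=Z'(w-Zz).$$

The function $G(\cdot,v_\infty)$ does not vanish identically on $\mathcal L$. If it did, averaging over the law of $Y(0)$ and using (4) would give $Hv_\infty=0$. Then $v_\infty=0$, and the simulation would be neutral.

Since $G$ is continuous, and homogeneous of degree 2 in $Y$, we can choose one of our pairs $(Y_0,\epsilon)$, a unit vector $e\in\mathrm{Ra}(H)$, and $c>0$ such that

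$$e'G(Y,z)\ge c\qquad\text{if }\|Y-Y_0\|\le\epsilon\text{ and }\|z-v_\infty\|\le\epsilon.$$

On the intervals supplied by Lemma 3 we have $\gamma(t)\ge\gamma(T_j)$. For large $j$, (5) then gives

$$e'\dot v(t)\ge\gamma(T_j)\,c\ln T_j-\|\delta(t)\|\ge\frac c{2K_0}.$$

Thus $e'v$ increases by at least $hc/(2K_0)$ on arbitrarily late intervals, a contradiction. ■

For example, $\beta_k=\ln(k+1)$ makes the iteration converge to a minimum variance solution. The iteration finds it without forming any estimate of a variance. If $H$ is nonsingular, this solution is unique and does not depend on $r_1$.

## IV. Constant Regularization Parameter

In this section $\beta_k\equiv\beta$, as in [1], and we set $\gamma(t)=1/\beta$ for all $t\in\Re$.

### A. The Limit Law

*Proposition 3:* Let Assumption 1 hold with $\beta_k\equiv\beta$.

(a) The formula

$$X_\beta(t)=\frac1\beta\int_{-\infty}^t\Gamma(t,u)Z(u)'w(u)\,du \tag{12}$$

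defines a stationary ergodic process, and with probability 1

$$r_k-\bar r-NX_\beta(\ln k)\to0.$$

In particular, if $H$ is nonsingular, then $r_k$ converges in distribution to $r^\circ+NX_\beta(0)$, for every $r_1$.

(b) The law of $X_\beta(0)$ is a point mass if and only if the simulation is neutral.

(c) As $\beta\to\infty$, $X_\beta(0)\to0$ in probability.

*Proof:* (a) We have

$$\ln\|\Gamma(0,-j)\|\le\sum_{i=1}^j\ln\|\Gamma(1-i,-i)\|.$$

By Lemma 2 and the ergodic theorem, $\|\Gamma(0,u)\|$ decays exponentially as $u\to-\infty$. Since $\|Y(u)\|^2=O(\ln|u|)$, the integral (12) converges. It is a fixed measurable function of the shifted path of $Y$, so it is stationary and ergodic.

The process $X_\beta$ solves (5) with $\delta=0$. Therefore

$$v(t)-X_\beta(t)=\Gamma(t,0)\big(v(0)-X_\beta(0)\big)+\int_0^t\Gamma(t,u)\delta(u)\,du.$$

This tends to 0 by Lemma 2 and dominated convergence. Now use (9).

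(b) In the neutral case $X_\beta\equiv0$. Conversely, if $X_\beta(0)$ equals a constant $z$, then $X_\beta(t)\equiv z$ by stationarity and continuity. Hence $Z'(w-Zz)\equiv0$. Taking expectations gives $Hz=0$, so $z=0$ and $Z'w\equiv0$.

(c) Fix $\eta\le\eta_0$, and put

$$u_0=\|X_\beta(0)\|,\qquad u_1=\|X_\beta(\beta\eta)\|,\qquad\psi=\frac1\beta\int_0^{\beta\eta}\|Y\|^2.$$

We have $u_1\le u_0+\psi$, and $E\psi^2$ is bounded uniformly in $\beta$. Since $u_0$ and $u_1$ have the same law,

$$E\big[\ln(1+u_1)-\ln(1+u_0)\big]\ge0.$$

To justify this, cap both logarithms at a common level, which makes the expectation zero. The capped difference is at most $\psi$, so Fatou's lemma allows the cap to be removed.

By concavity, the difference of logarithms is at most $(u_1-u_0)/(1+u_0)$. Let $F$ be the event that (11) fails on $[0,\beta\eta]$. Outside $F$ we have $u_1\le(1-\lambda\eta/2)u_0+K\eta^2$. Thus

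$$\frac{\lambda\eta}2\,E\frac{u_0}{1+u_0}\le K\eta^2+E\Big[\Big(\frac{\lambda\eta}2+\psi\Big)1_F\Big].$$

The last term tends to 0 as $\beta\to\infty$, by Lemma 1 and the Cauchy–Schwarz inequality. Divide by $\eta$ and let $\eta\to0$. ■

### B. The Case of a One-Dimensional Nullspace

If $q=1$, then $Z$ and $w$ are scalar Gaussian processes, and they are independent by (4). The simulation is neutral exactly when one of them vanishes. In the remaining case $r^\circ$ is unique, and we can give exact constants.

*Proposition 4:* Let Assumption 1 hold with $\beta_k\equiv\beta$ and $q=1$. Suppose that the simulation is not neutral, and let $\rho^2=V(r^\circ)$.

(a) The law of $X_\beta(0)$ is a mixture of zero mean normal laws, and

$$\lim_{u\to\infty}\frac{\ln\Pr(|X_\beta(0)|>u)}{u^2}=-\frac\beta{4\rho^2}.$$

(b) With probability 1,

$$\limsup_{k\to\infty}\frac{x_k}{\sqrt{\ln\ln k}}=-\liminf_{k\to\infty}\frac{x_k}{\sqrt{\ln\ln k}}=\frac{2\rho}{\sqrt\beta},$$

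and the set of limit points of $r_k$ is the whole line $R^*$.

*Proof:* Write $X=X_\beta$ and $\tau^*=2\rho^2/\beta$. By (12),

$$X(t)=\int_{-\infty}^tf_t(u)w(u)\,du,\qquad f_t(u)=\frac{Z(u)}\beta\exp\Big(-\frac1\beta\int_u^tZ^2\Big).$$

The function $f_t^2$ is the derivative in $u$ of $(2\beta)^{-1}\exp(-2\beta^{-1}\int_u^tZ^2)$. Since $\int_{-\infty}^tZ^2=\infty$, we obtain the identity

$$\int_{-\infty}^tf_t(u)^2\,du=\frac1{2\beta},$$

whose right side does not depend on $Z$. The covariance operator of $w$ has norm at most $4\rho^2$. Hence, given $Z$, the variable $X(t)$ is normal with mean zero and variance at most $\tau^*$. In particular,

$$\Pr(|X(t)|>u)\le2\exp\big(-u^2/(2\tau^*)\big). \tag{13}$$

We next show that the variance $\tau^*$ is nearly attained. Fix $L>0$ and let $J=[t-L,t]$. Given all of $Z$, and $w$ up to time $t-L$, the variable $X(t)$ is normal with variance

$$\tau(t)=\rho^2\iint_{J\times J}f_t(u)f_t(u')e^{-|u-u'|/2}\,du\,du'-\rho^2\Big(\int_Jf_t(u)e^{-(u-t+L)/2}\,du\Big)^2.$$

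This is a continuous function of the path of $Z$ on $J$, in the maximum norm. For a constant path $Z\equiv c\ne0$, direct integration gives

$$\lim_{L\to\infty}\tau(t)=\frac{\rho^2}{\beta(1/2+c^2/\beta)},$$

which tends to $\tau^*$ as $c\to0$. The law of $Z$ on $J$ has full support among continuous paths. Thus, for each $\epsilon\in(0,1)$, there is $L$ such that

$$\Pr\big(\tau(t)\ge(1-\epsilon)\tau^*\big)>0. \tag{14}$$

For a normal variable of given variance, the probability of lying outside $[-u,u]$ is smallest when the mean is zero. Together with (13) and (14), this proves (a).

For (b), fix $h>0$. By (13) and the Borel–Cantelli lemma,

$$\limsup_{j\to\infty}X(jh)^2/\ln j\le2\tau^*.$$

Between the grid points we have

$$\frac{d}{dt}X^2=\frac2\beta ZX(w-ZX)\le\frac{w^2}{2\beta}=O(\ln t).$$

Letting $h\to0$ gives $\limsup_tX(t)^2/\ln t\le2\tau^*$.

For the reverse inequality, take $L$ as in (14). By the ergodic theorem, the indexes $j$ with $\tau(jL)\ge(1-\epsilon)\tau^*$ have positive density. For such $j$, given $Z$ and given $w$ up to time $(j-1)L$, the event

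$$|X(jL)|>(1-\epsilon)\sqrt{2\tau^*\ln j}$$

has probability at least $j^{-(1-\epsilon)-o(1)}$. These conditional probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, the events occur infinitely often. Hence

$$\limsup_{t\to\infty}|X(t)|/\sqrt{\ln t}=\sqrt{2\tau^*}=2\rho/\sqrt\beta.$$

The upper and lower limits of $X(t)/\sqrt{\ln t}$ are shift invariant, so they are constant with probability 1. They are negatives of each other, because replacing $w$ by $-w$ preserves the law of $Y$ and changes the sign of $X$.

Finally, $x(t)-X(t)\to0$, and $x(t)$ interpolates $x_k$ linearly at the times $\ln k$. This proves the stated limits. Since $x_{k+1}-x_k\to0$ and $y_k\to0$, every point of $R^*$ is a limit point of $r_k$. ■

### C. Effects of Feature Scaling

Replace $\Phi$ by $\Phi B$, where $B$ is invertible. Then $C_k$ and $d_k$ become $B'C_kB$ and $B'd_k$, and both the solutions and the left null vectors are multiplied by $B^{-1}$.

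If $\Sigma$ is replaced by $B'\Sigma B$, corresponding solutions have the same variance, so the set $\Phi R^\circ$ is unchanged. If $q=1$, this set is unchanged for any choice of $\Sigma$, because $V$ changes only by a positive factor. In these cases *the preferred solutions are scale-free*.

The fluctuations about them are not. Taking $B=cI$ with $\Sigma_k$ unchanged has the same effect on $\Phi r_k$ as replacing $\beta$ by $\beta/c^4$. Suppose that $\Phi$ has full rank, $H$ is nonsingular, and the simulation is not neutral. By Proposition 3, the limit law of $\Phi r_k$ is nondegenerate for each $c\neq0$, yet it tends to a point mass as $c\to0$. Thus *even the units in which the features are measured affect the limit law*.

### D. The Nearly Singular Case

Consider perturbed estimates

$$C_k^\epsilon=C_k+\epsilon\tilde C_k,\qquad d_k^\epsilon=d_k+\epsilon\tilde d_k,$$

where $\tilde C_k$ and $\tilde d_k$ are bounded uniformly in $k$. For example, replacing $A$ by $(1-\epsilon)A$ in (2) has this form. Let $r_k^\epsilon$ be generated by (3) from these estimates, with the same $r_1$, $\Sigma_k$, and $\beta$.

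*Proposition 5:* Let Assumption 1 hold for the unperturbed estimates. With probability 1, for every $\theta>0$ there is a finite random constant $K_\theta$ such that

$$\|r_k^\epsilon-r_k\|\le K_\theta\,\epsilon\,k^{1/2+\theta}\qquad\text{for all }k\ge1,\ \epsilon>0.$$

*Proof:* Let $\Delta_k=r_k^\epsilon-r_k$ and $z_k=\tilde C_kr_{k+1}-\tilde d_k=\tilde O(1)$. Subtracting the two optimality conditions gives

$$\beta(\Delta_{k+1}-\Delta_k)=-(C_k^\epsilon)'\Omega_k\big(C_k^\epsilon\Delta_{k+1}+\epsilon z_k\big)-\epsilon\tilde C_k'\Omega_kg_k.$$

Take the inner product with $\Delta_{k+1}$, and recall that $g_k=\tilde O(k^{-1/2})$. We obtain

$$\frac\beta2\big(\|\Delta_{k+1}\|^2-\|\Delta_k\|^2\big)\le\frac{\epsilon^2}4z_k'\Omega_kz_k+\epsilon\|\Delta_{k+1}\|\,\tilde O(k^{-1/2}).$$

With $m_k=\max_{j\le k}\|\Delta_j\|$, summation yields

$$m_k^2\le\epsilon^2\tilde O(k)+\epsilon\,m_k\tilde O(k^{1/2}),$$

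with constants independent of $\epsilon$. This quadratic inequality gives the result. ■

Suppose that $H$ is nonsingular, and let $\epsilon\to0$ and $k\to\infty$ with $k\le\epsilon^{-a}$ for some fixed $a<2$. Then $r_k^\epsilon$ has the limit law of Proposition 3. This is so even if the perturbed equation has a unique solution far from $r^\circ$.

### E. An Example From Average Cost DP

Let $\Phi=\Sigma_k=I$ and $\xi=(1/2,1/2)$. Use independent samples, with

$$A=\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix},\qquad b=\begin{pmatrix}1\\-1\end{pmatrix},\qquad P=\begin{pmatrix}1/2&1/2\\1/4&3/4\end{pmatrix}.$$

This is the evaluation of a policy with zero average cost from transitions generated by another policy. The solutions are $r=(1+c,-1+c)'$, $c\in\Re$, and $U=N=(1,1)'/\sqrt2$.

For a sample $(i,j)$, the variable $\sqrt2\,U'(d_1-C_1r)$ equals $b_i-r(i)+(a_{ij}/p_{ij})r(j)$. Its conditional mean given $i$ is zero. Its conditional variance is 1 for $i=1$ and $(c+2)^2/3$ for $i=2$. Therefore

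$$V(r)=\frac14+\frac{(c+2)^2}{12},\qquad r^\circ=(-1,-3)',\qquad\rho^2=\frac14.$$

The preferred additive constant is thus a variance-minimizing baseline, of the kind that is introduced deliberately in policy gradient methods [14]. The simulation is not neutral, and our results give the following.

1. With exact data and $r_1=0$, the iteration converges to $(1,-1)'$.
2. With simulation and $\beta_k=\ln(k+1)$, it converges to $(-1,-3)'$ from every starting point. If the second row of $P$ is changed to $(3/4,1/4)$, it converges to $(3,1)'$ instead.
3. With the original $P$ and constant $\beta$, it comes arbitrarily close to every solution, and $\limsup_k\|r_k-r^\circ\|/\sqrt{\ln\ln k}=1/\sqrt\beta$.
4. With a discount factor $1-\epsilon$, the unique solution is $(1,-1)'$. Nevertheless, for constant $\beta$ and in the regime of Section IV-D, the limit law is symmetric about $(-1,-3)'$.

## V. Conclusions

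For a consistent singular projected equation, the simulation supplies a preference that the equation lacks. It draws the regularized iteration toward the solutions whose sampling error outside the range of $C$ is least. Unless the simulation is neutral, and within the class of parameters considered, the iterates settle exactly when $\beta_k$ grows faster than $\ln\ln k$. With constant $\beta$ they fluctuate indefinitely, by an amount that depends on the scaling. Because these effects unfold in logarithmic time, we view them as a description of what the iteration does, and not as an efficient way to minimize a variance.

Our analysis is limited to unconstrained linear equations, and the exact law of the iterated logarithm is proved only for a one-dimensional nullspace. The corresponding constant in higher dimensions, and the selection rule under polyhedral constraints, remain open.
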